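\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[in]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dist}{\mathbf{d}}
\newcommand{\Coreset}{\mathcal{S}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title{Coresets for $k$-Means and $k$-Median without Clustering First}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Har-Peled and Mazumdar proved that any $n$ points in $\R^d$, for fixed $d$,
  have a weighted subset of size $O(k\eps^{-d}\log n)$ that preserves the
  $k$-median (or $k$-means) price of every set of $k$ centers within a factor
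  of $1\pm\eps$, and that it can be found in $O(n+k^5\log^9 n)$ time. We give a
  short, self-contained proof of this theorem, including the running time and
  the weighted case. The algorithm is a single loop: pick a random point, read
  a grid size off it, and collapse the crowded cells of that grid. It needs
  neither an approximate clustering nor an estimate of the optimal price. Its
  expected running time is $O(n)$ for all $k$ and $\eps$, and its output is
  always a coreset, for both problems at once.
\end{abstract}

\section{Introduction}

In \emph{$k$-median clustering} one places $k$ centers so as to minimize the
total distance from the points of a set $P\subseteq\R^d$ to their closest
centers. In \emph{$k$-means clustering} the distances are squared. A
\emph{$(k,\eps)$-coreset} is a small weighted set on which every choice of $k$
centers has the same price as on $P$, up to a factor of $1\pm\eps$. An
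expensive clustering algorithm can be run on the coreset in place of $P$, and
a streaming algorithm can store the coreset and forget $P$.

Har-Peled and Mazumdar \cite[Lemma~5.1 and Theorem~6.2]{HM04} showed that, in
fixed dimension, a coreset $\Coreset\subseteq P$ of size $O(k\eps^{-d}\log n)$
can be computed in $O(n+k^5\log^9 n)$ time. Their approximation schemes and
their streaming algorithm rest on this theorem, and the purpose of this paper
is to prove it simply.

\begin{table}[t]
  \centering
  \renewcommand{\arraystretch}{1.25}
  \begin{tabular}{|l||l|l|}
    \hline
    & Har-Peled and Mazumdar \cite{HM04} & This paper\\
    \hline\hline
    Coreset size & $O(k\eps^{-d}\log W)$ & $O(k\eps^{-d}\log W)$\\
    \hline
    Time, unit weights & $O(n+k^5\log^9 n)$ & $O(n)$\\
    \hline
    Time, weighted input & $O(n\log^2 W+k^5\log^9 W)$ & $O(n\log W)$\\
    \hline
    Output is correct & with high probability & always\\
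    \hline
    Amortized stream update & $O(\log^2(k/\eps)+k^5)$ & $O(1)$\\
    \hline
  \end{tabular}
  \caption{Bounds for $n$ points of total weight $W$; all times are expected.
    The first four rows are Theorem~\ref{thm:main}, and the last is
    Corollary~\ref{cor:stream}.}
  \label{tab:results}
\end{table}

\smallskip
\noindent{\bf Coresets from an approximate clustering.}
The construction of \cite{HM04} snaps $P$ to exponential grids around the
centers of a constant factor approximation; see \cite{MS18} for a survey of
such constructions. If those centers are given, the argument is short. Most of
the work goes into finding them. This takes a linear time $k$-center
algorithm, a sampling procedure that yields $O(k\log^3 n)$ centers, a special
nearest neighbor structure, a preliminary coreset, and the analysis of local
search for each of the two objectives. Ackermann \emph{et al.}\ \cite{AMR12}
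select the coreset points by $k$-means++ seeding. This is easy to implement,
but the proof needs both the guarantee of the seeding and a grid argument, and
each coreset point costs a pass over the input. Smaller coresets are known, by
projecting onto lines \cite{HK07} or by sampling \cite{Che09,FL11,CSS21}, and
these constructions also begin with an approximate clustering. For recent size
bounds, see \cite{HHLX26}.

\smallskip
\noindent{\bf Coresets from density.}
Frahling and Sohler \cite{FS05} do without the centers. They refine the heavy
cells in a hierarchy of grids, with thresholds that depend on the optimal
price, which must be estimated or guessed. A recent density based coreset of
Dallal and Krauthgamer \cite{DK26}, for min-sum clustering, likewise uses an
estimate of the optimum.

\paragraph{Our Results.}
We prove the theorem of \cite{HM04} with the somewhat better bounds shown in
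Table~\ref{tab:results}. The idea is to find a uniform grid that is
\emph{balanced}. It is coarse enough that $O(k\eps^{-d})$ of its cells hold a
third of the points, and fine enough that a third of the points lie in light
cells. By the first property we can cheaply replace a third of the points by
representatives, and then repeat on the rest. By the second, a sixth of the
points are about $1/\eps$ cells or more away from \emph{any} $k$ centers, and
these points pay for the error. Thus the grid certifies its own accuracy, and
no reference solution appears, either in the algorithm or in the analysis.
Finding the grid is like finding a good pivot in quicksort: a random point
supplies one with probability at least $1/3$. Apart from hashing, the only
outside facts used are linear time median selection and Minkowski's
inequality.

Several ingredients come from earlier work. The closest is the successive
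sampling of Mettu and Plaxton \cite{MP02}, who obtain a constant factor
approximation by setting aside a constant fraction of the points per round,
and charging the round to points that are far from the centers. Points are
peeled off similarly in \cite[Section~4]{HM04}. Counting the grid cells near
the centers is used in \cite{FS05}. Taking a scale from a random point and
testing it on a grid is the technique of Khuller and Matias \cite{KM95} and of
Har-Peled and Raichel \cite{HR15}; we need only a single step of it. That a
small total movement yields a coreset is standard \cite{HM04,FSS20}. What we
add is the balance condition, which lets the peeling produce the final coreset
directly, and the tail comparison of Lemma~\ref{lem:move}, which accounts for
all rounds and both objectives together.

Section~\ref{sec:prelim} fixes the notation. The whole proof is in
Section~\ref{sec:coreset}, which builds the coreset from balanced grids, and
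Section~\ref{sec:fast}, which finds them. Section~\ref{sec:apps} records some
consequences, and Section~\ref{sec:concl} lists two questions.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $0<\eps\le1$, and constants in $O(\cdot)$ depend only on the
dimension $d$. The input is a set $P$ of $n\ge2$ points in $\R^d$ with
positive integer weights $w(p)$. We write $w(X)$ for the total weight of
$X\subseteq P$, and $W=w(P)$. An unweighted set has unit weights, so $W=n$.

\begin{defn}[Clustering]
  For a set $C$ of $k$ points in $\R^d$, let
  $\Dist(p,C)=\min_{c\in C}\norm{p-c}$. The $k$-median and $k$-means
  \emph{prices} of $C$ are, respectively,
  \[
    \nu_C(P)=\sum_{p\in P}w(p)\,\Dist(p,C)
    \qquad\text{and}\qquad
    \mu_C(P)=\sum_{p\in P}w(p)\,\Dist(p,C)^2 .
  \]
\end{defn}

\begin{defn}[Coreset]
  A weighted set $\Coreset$ is a \emph{$(k,\eps)$-coreset} of $P$ for
  $k$-median if $|\nu_C(\Coreset)-\nu_C(P)|\le\eps\,\nu_C(P)$ for every set
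  $C$ of $k$ points in $\R^d$. For $k$-means, replace $\nu$ by $\mu$.
\end{defn}

\begin{defn}[Grid]
  For $r>0$, the \emph{cells} of the grid $G_r$ are the cubes $r(a+[0,1)^d)$,
  for $a\in\mathbb{Z}^d$. The \emph{block} of a cell is the union of the cell
  and the $3^d-1$ cells around it. The cells of $G_0$ are the single points of
  $\R^d$, and each is its own block.
\end{defn}

\begin{remark}
  \label{rem:model}
  As in \cite{HM04}, arithmetic and the floor function take constant time, and
  grid cells can be hashed in expected constant time. We also use that a
  median can be found in linear time \cite{BFPRT73}. Hence, given weighted
  numbers and a threshold $t$, linear time suffices to find the least $x$ such
  that the numbers up to $x$ weigh at least $t$: split at the median, and
  continue in the half that contains the answer.
\end{remark}

\section{Coresets from Balanced Grids}
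\label{sec:coreset}

\subsection{The construction}

Set
\[
  \lambda=\bigl\lceil 6\sqrt d/\eps\bigr\rceil
  \qquad\text{and}\qquad
  m=6k(2\lambda+1)^d=\Theta(k\eps^{-d}).
\]

\begin{defn}[Balanced grid]
  Let $Q\subseteq P$ have weight $N>0$, and let the weight of a region be the
  weight of the points of $Q$ in it. A cell is \emph{crowded} if its block
  weighs at least $N/m$. It is \emph{light} if the cell itself weighs less
  than $N/m$. (A cell can be both.) The grid $G_r$ is \emph{balanced} for $Q$
  if
  \begin{itemize}
    \item[(A)] the crowded cells together weigh at least $N/3$, and
    \item[(B)] the light cells together weigh at least $N/3$, or $r=0$.
  \end{itemize}
\end{defn}

Start with $Q=P$ and $\Coreset=\emptyset$, and repeat the following
\emph{round} until $Q$ is empty.
\begin{enumerate}
  \item Find a grid $G_r$ that is balanced for $Q$ (Lemma~\ref{lem:find} shows
    how).
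  \item In every crowded cell that meets $Q$, choose one point of $Q$ as the
    representative, and add it to $\Coreset$ with the weight of the cell. Then
    delete from $Q$ all the points in these cells.
\end{enumerate}

A point lies in at most $3^d$ blocks, so the weights of all the blocks sum to
at most $3^dN$, and a round has at most $3^dm$ crowded cells. By (A), each
round deletes at least a third of the remaining weight. A round with $N\le m$
is the last one, because then every cell that meets $Q$ is crowded. Therefore
\begin{equation}
  \label{eq:size}
  \text{there are } O\bigl(\log(2+W/m)\bigr) \text{ rounds, and each adds at
    most } 3^dm \text{ points to } \Coreset .
\end{equation}

\subsection{Proof of Correctness}

Fix any set $C$ of $k$ points in $\R^d$. For $p\in P$, let $p'$ be the
representative of the cell with which $p$ was deleted, and put
\[
  f(p)=\Dist(p,C),\qquad g(p)=\Dist(p',C),\qquad \delta(p)=\norm{p-p'}.
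\]

\begin{lemma}[Many points are far]
  \label{lem:far}
  If $G_r$ is balanced for a set $Q$ of weight $N$, then the points $q\in Q$
  with $f(q)\ge\lambda r$ weigh at least $N/6$.
\end{lemma}

\begin{proof}
  This is trivial for $r=0$. For $r>0$, a ball of radius $\lambda r$ meets at
  most $(2\lambda+1)^d$ cells, so the $k$ such balls around the points of $C$
  meet at most $m/6$ cells. The light cells among these weigh at most
  $(m/6)(N/m)=N/6$ in total. By (B), the light cells that avoid all the balls
  weigh at least $N/3-N/6=N/6$.
\end{proof}

\begin{lemma}[Few points move far]
  \label{lem:move}
  For every $s\ge0$,
  \[
    w\bigl(\{p\in P:\delta(p)>s\}\bigr)\;\le\;
    6\,w\bigl(\{p\in P:\tfrac{\eps}{6}f(p)>s\}\bigr).
  \]
\end{lemma}

\begin{proof}
  We may assume that the left side is positive. Consider the first round that
  deletes a point with $\delta(p)>s$, and let $Q$, $N$ and $G_r$ be its set,
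  weight and grid. All points with $\delta(p)>s$ are still in $Q$ when this
  round starts, so the left side is at most $N$. Since one of them moves by
  more than $s$ within a cell, $s<\sqrt d\,r\le\frac{\eps}{6}\lambda r$. By
  Lemma~\ref{lem:far}, the right side is then at least $6\cdot N/6=N$.
\end{proof}

\begin{lemma}
  \label{lem:coreset}
  The set $\Coreset$ is a $(k,\eps)$-coreset of $P$ for both $k$-median and
  $k$-means.
\end{lemma}

\begin{proof}
  For $z\in\{1,2\}$ and a function $h\ge0$ on $P$, define $\norm{h}_z$ by
  \[
    \norm{h}_z^z=\sum_{p\in P}w(p)\,h(p)^z
    =\int_0^\infty z s^{z-1}\,w\bigl(\{p\in P:h(p)>s\}\bigr)\,ds .
  \]
  By Lemma~\ref{lem:move}, $\norm{\delta}_z^z\le6(\eps/6)^z\norm{f}_z^z$. The
  triangle inequality gives $|g-f|\le\delta$ pointwise, so by Minkowski's
  inequality
  \[
    \bigl|\,\norm{g}_z-\norm{f}_z\bigr|\;\le\;\norm{\delta}_z
    \;\le\;6^{1/z-1}\eps\,\norm{f}_z .
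  \]
  For $z=1$ this is the claim, as $\norm{g}_1=\nu_C(\Coreset)$ and
  $\norm{f}_1=\nu_C(P)$. For $z=2$ it places $\mu_C(\Coreset)=\norm{g}_2^2$
  between $(1-\eps/\sqrt6)^2\mu_C(P)$ and $(1+\eps/\sqrt6)^2\mu_C(P)$. Both
  factors are within $\eps$ of $1$, because $2/\sqrt6+1/6<1$.
\end{proof}

\section{Fast Computation of a Balanced Grid}
\label{sec:fast}

Let $Q$ have weight $N>0$. For $q\in Q$, let $\rho(q)$ be the least $x\ge0$
for which the cube $q+[-x,x]^d$ weighs at least $N/m$. A \emph{trial} picks a
point $p\in Q$ with probability $w(p)/N$, computes $r=\rho(p)$, and tests
whether $G_r$ is balanced. We repeat trials until one succeeds.

\begin{lemma}
  \label{lem:find}
  A trial succeeds with probability at least $1/3$, and a balanced grid for
  $Q$ is found in $O(|Q|)$ expected time.
\end{lemma}

\begin{proof}
  Consider a point $q\in Q$ and its cell in $G_r$.
  \begin{itemize}
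    \item If $\rho(q)\le r$, the cell is crowded, since its block contains
      $q+[-r,r]^d$.
    \item If $\rho(q)\ge r>0$, the cell is light. Indeed, it is half-open, so
      its finitely many points of $Q$ lie in $q+[-x,x]^d$ for some
      $x<r\le\rho(q)$.
  \end{itemize}
  So $G_r$ is balanced whenever the sets $\{q:\rho(q)\le r\}$ and
  $\{q:\rho(q)\ge r\}$ both weigh at least $N/3$. For the analysis, list the
  points by increasing $\rho$, repeating each $q$ exactly $w(q)$ times. The
  trial picks a uniformly random position $j\in\{1,\dots,N\}$ in this list,
  and the two sets weigh at least $j$ and $N+1-j$, respectively. Each of these
  numbers is below $N/3$ with probability at most $1/3$. This proves the first
  claim.

  The single value $\rho(p)$ is found by weighted selection among the numbers
  $\norm{q-p}_\infty$, for $q\in Q$ (Remark~\ref{rem:model}). To test (A) and
  (B), hash the points into their cells, and weigh the block of each nonempty
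  cell with $3^d$ lookups. (For $r=0$ the point weights are all that is
  needed.) Thus a trial takes $O(|Q|)$ expected time, and the expected number
  of trials is at most $3$.
\end{proof}

Step~2 of a round also takes $O(|Q|)$ time, so by \eqref{eq:size} the
construction takes $O(n\log(2+W/m))$ expected time. With unit weights, round
$i=0,1,\dots$ has $|Q|\le(2/3)^in$, and the total is $O(n)$. Together with
\eqref{eq:size} and Lemma~\ref{lem:coreset}, this proves the main theorem.

\begin{theorem}[Coreset]
  \label{thm:main}
  Let $P$ be a set of $n$ points in $\R^d$, let $k\ge1$, and let $0<\eps\le1$.
  In $O(n)$ expected time one can compute a set $\Coreset\subseteq P$ of size
  $O(k\eps^{-d}\log n)$, with positive integer weights, that is a
  $(k,\eps)$-coreset of $P$ for both $k$-median and $k$-means. Only the
  running time bound is probabilistic.

  For a weighted set $P$ of total weight $W$, the size is
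  $O(k\eps^{-d}\log W)$ and the expected time is $O(n\log W)$. In these two
  bounds $\log W$ may be replaced by $\log(2+\eps^dW/k)$. The total weight of
  $\Coreset$ equals that of $P$.
\end{theorem}

\section{Applications}
\label{sec:apps}

\subsection{$(1+\eps)$-Approximation}

If $C$ is a $(1+\eps)$-approximate solution for a $(k,\eps)$-coreset, with
$\eps\le1/2$, then its price on $P$ is at most
$(1+\eps)^2/(1-\eps)=1+O(\eps)$ times the optimum. Rescaling $\eps$ gives the
following.

\begin{corollary}
  Suppose that a $(1+\eps)$-approximate $k$-median (or $k$-means) clustering
  of at most $s$ points of total weight $W$ can be computed in time
  $T(s,W,\eps)$. Then for $n$ unweighted points one can be computed in
  expected time $O(n)+T\bigl(O(k\eps^{-d}\log n),\,n,\,\eps/5\bigr)$.
\end{corollary}

For this second stage, \cite{HM04} adapt the algorithms of Kolliopoulos and
Rao \cite{KR07} and of Matou\v{s}ek \cite{Mat00}. We leave that stage as it
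is.

\subsection{Streaming}

We insert Theorem~\ref{thm:main} into the merge and reduce scheme of
\cite[Section~7]{HM04}, which is based on \cite{BS80}. Let
$M=\lceil k\eps^{-d}\rceil$. New points go into a buffer, and every $M$ of them
become a bucket of rank $0$. Whenever two buckets have the same rank $j-1$,
they are replaced by a bucket of rank $j$, which is a $(k,\eps_j)$-coreset of
their union, where $\eps_j=\eps/(4j^2)$. Since $\sum_j\eps_j\le\eps/2$, we have
$\prod_j(1+\eps_j)\le1+\eps$ and $\prod_j(1-\eps_j)\ge1-\eps$. Prices add over
disjoint unions, so the buckets and the buffer together form a
$(k,\eps)$-coreset of the points seen.

A bucket of rank $j\ge1$ has weight $2^jM$, and
$\log(2+\eps_j^d\,2^jM/k)=O(j)$. By Theorem~\ref{thm:main} it has size
$O(Mj^{2d+1})$, and is computed in $O(Mj^{2d+2})$ expected time. This happens
once every $2^jM$ insertions, and $\sum_j j^{2d+2}/2^j=O(1)$. At most one
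bucket of each rank $j\le\log_2n$ is kept between insertions.

\begin{corollary}
  \label{cor:stream}
  For a stream of $n$ distinct points in $\R^d$, a $(k,\eps)$-coreset for both
  $k$-median and $k$-means can be maintained in $O(k\eps^{-d}\log^{2d+2}n)$
  space, with $O(1)$ expected amortized time per insertion.
\end{corollary}

\subsection{Other Objectives}

Lemma~\ref{lem:move} does not mention the objective. Let $P$ be unweighted,
view $f$, $g$ and $\delta$ as vectors in $\R^n$, and write $h_{(j)}$ for the
$j$th largest entry of $h$. The lemma implies
$\delta_{(j)}\le\frac{\eps}{6}f_{(\lceil j/6\rceil)}$ for all $j$. Grouping the
indices $j$ modulo $6$ splits $\delta$ into a sum of six nonnegative vectors,
each dominated by a permutation of $\frac{\eps}{6}f$. Let $\Phi$ be a
\emph{symmetric} norm, that is, one invariant under permutations and sign
changes of the coordinates. Such a norm is monotone in the absolute values of
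the coordinates, so $|\Phi(g)-\Phi(f)|\le\Phi(\delta)\le\eps\,\Phi(f)$.

\begin{corollary}
  For unweighted $P$, the coreset of Theorem~\ref{thm:main}, read as a
  multiset of $n$ points, preserves within a factor of $1\pm\eps$ every
  symmetric norm of the vector of distances to every set of $k$ centers.
\end{corollary}

This includes $k$-center and all ordered $k$-median objectives. For the latter
family, Braverman \emph{et al.}\ \cite{BJKW19} gave a simultaneous coreset of
size $O_{\eps,d}(k^2\log^2n)$, and showed that $\Omega(\log n)$ points can be
necessary even for $k=d=1$. So the factor $\log n$, which is avoidable for
$k$-median or $k$-means alone \cite{HK07}, cannot be removed from a
construction that satisfies Lemma~\ref{lem:move}.

\section{Conclusions}
\label{sec:concl}

In low dimension, counting the points in the cells of one uniform grid per
round is enough both to build a coreset and to certify it. The argument leaves
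two questions unanswered.
\begin{enumerate}
  \item Randomness is used only for hashing and for finding a point with a
    middling value of $\rho$. Is there an equally simple deterministic way to
    find a balanced grid in linear time?
  \item For weighted inputs, a round removes a third of the weight but perhaps
    few of the points. Can the loop be modified to take $O(n)$ time in this
    case too?
\end{enumerate}

\begin{thebibliography}{BFPRT73}

\bibitem[AMR+12]{AMR12}
M.~R. Ackermann, M.~M\"artens, C.~Raupach, K.~Swierkot, C.~Lammersen, and
C.~Sohler. StreamKM++: A clustering algorithm for data streams.
\emph{ACM J. Exp. Algorithmics}, 17, 2012.

\bibitem[BFP+73]{BFPRT73}
M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest, and R.~E. Tarjan.
Time bounds for selection. \emph{J. Comput. Syst. Sci.}, 7(4):448--461, 1973.

\bibitem[BJKW19]{BJKW19}
V.~Braverman, S.~H.-C. Jiang, R.~Krauthgamer, and X.~Wu.
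Coresets for ordered weighted clustering. In \emph{Proc. ICML}, 2019.
arXiv:1903.04351.

\bibitem[BS80]{BS80}
J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I:
Static-to-dynamic transformation. \emph{J. Algorithms}, 1(4):301--358, 1980.

\bibitem[Che09]{Che09}
K.~Chen. On coresets for $k$-median and $k$-means clustering in metric and
Euclidean spaces and their applications.
\emph{SIAM J. Comput.}, 39(3):923--947, 2009.

\bibitem[CSS21]{CSS21}
V.~Cohen-Addad, D.~Saulpic, and C.~Schwiegelshohn.
A new coreset framework for clustering. In \emph{Proc. STOC}, pages 169--182,
2021.

\bibitem[DK26]{DK26}
A.~Dallal and R.~Krauthgamer. Dimension reduction and coresets for min-sum
$k$-clustering. arXiv:2610.38920, 2026.

\bibitem[FL11]{FL11}
D.~Feldman and M.~Langberg. A unified framework for approximating and
clustering data. In \emph{Proc. STOC}, 2011. arXiv:1106.1379.

\bibitem[FS05]{FS05}
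G.~Frahling and C.~Sohler. Coresets in dynamic geometric data streams.
In \emph{Proc. STOC}, pages 209--217, 2005.

\bibitem[FSS20]{FSS20}
D.~Feldman, M.~Schmidt, and C.~Sohler. Turning big data into tiny data:
Constant-size coresets for $k$-means, PCA, and projective clustering.
\emph{SIAM J. Comput.}, 49(3), 2020. arXiv:1807.04518.

\bibitem[HHLX26]{HHLX26}
J.~Hu, L.~Huang, J.~Li, and B.~Xu. Tight coreset bounds for $(k,z)$-clustering
in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

\bibitem[HK07]{HK07}
S.~Har-Peled and A.~Kushal. Smaller coresets for $k$-median and $k$-means
clustering. \emph{Discrete Comput. Geom.}, 37(1):3--19, 2007.

\bibitem[HM04]{HM04}
S.~Har-Peled and S.~Mazumdar. Coresets for $k$-means and $k$-median clustering
and their applications. arXiv:1810.12826, whose numbering we follow.
Conference version in \emph{Proc. STOC}, pages 291--300, 2004.

\bibitem[HR15]{HR15}
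S.~Har-Peled and B.~Raichel. Net and prune: A linear time algorithm for
Euclidean distance problems. \emph{J. ACM}, 62(6), 2015. arXiv:1409.7425.

\bibitem[KM95]{KM95}
S.~Khuller and Y.~Matias. A simple randomized sieve algorithm for the
closest-pair problem. \emph{Inform. Comput.}, 118(1):34--37, 1995.

\bibitem[KR07]{KR07}
S.~G. Kolliopoulos and S.~Rao. A nearly linear-time approximation scheme for
the Euclidean $k$-median problem. \emph{SIAM J. Comput.}, 37(3):757--782, 2007.

\bibitem[Mat00]{Mat00}
J.~Matou\v{s}ek. On approximate geometric $k$-clustering.
\emph{Discrete Comput. Geom.}, 24(1):61--84, 2000.

\bibitem[MP02]{MP02}
R.~R. Mettu and C.~G. Plaxton. Optimal time bounds for approximate clustering.
In \emph{Proc. UAI}, 2002. arXiv:1301.0587.

\bibitem[MS18]{MS18}
A.~Munteanu and C.~Schwiegelshohn. Coresets-methods and history: A
theoreticians design pattern for approximation and streaming algorithms.
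\emph{K\"unstliche Intelligenz}, 32:37--53, 2018.

\end{thebibliography}

\end{document}
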